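# A Short Proof of the Regret Bound for Online Prefetching in Vehicular Cloud Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—**Vehicular cloud systems (VCSs) deliver data through roadside access points (APs) that have limited storage and unknown link success rates. Kim, Lim, and Krishnamachari proposed an online learning algorithm that decides what each AP prefetches, together with a logarithmic regret bound. We give a short proof of this bound for the unchanged algorithm, with the same leading term and a smaller additive term. As in their analysis, routes and requests are fixed, the index is maximized exactly, observations lie in $[0,1]$ and are conditionally unbiased, and the constant in the bound satisfies an aggregate gap condition. An exchange of one chunk shows that every AP is observed in all but logarithmically many rounds, so that one tail estimate per AP completes the proof. Under the same assumptions, the expected regret is in fact bounded in time. We also show that the worst-case ratio of their greedy algorithm for known rates is $1/2$, rather than the stated $1-1/e$.

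**Index Terms—**Data dissemination, exchange argument, greedy algorithm, online learning, regret, vehicular cloud system (VCS).

## I. INTRODUCTION

Vehicles reach a cloud data center through roadside APs, and each contact is brief and unreliable. A VCS can improve delivery by placing requested data at the APs before the vehicles arrive. Since storage is limited, the best placement depends on the routes, the requests, and the success rate of each wireless link.

Kim, Lim, and Krishnamachari [1] studied this problem for both known and unknown success rates. For unknown rates, they proposed a multiarmed bandit (MAB) algorithm and stated a logarithmic regret bound [1, eq. (16)]. We take this bound as their main theorem. Its derivation treats the algorithm as one that must pay for information by making nonoptimal decisions.

In this paper, we use the fact that the information is almost free. The APs do not compete for storage, so an AP that serves no request can start serving one at no cost to the others. The algorithm therefore observes every AP nearly all the time, whatever the observed values are. After a fixed initial period, it errs only if some long sample average is inaccurate.

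Under the hypotheses used in the analysis of [1], which Section III lists, this proves the bound with the additive term $w+\pi^2w^3b/3$ reduced to $3w$. Here $w$ is the number of APs and $b$ is their storage size. The other guarantee in [1], a ratio of $1-1/e$ for a greedy algorithm, is false, and we determine the correct ratio.

Section II reviews earlier work, and Section III fixes the model. Section IV analyzes the two algorithms and contains the whole regret proof. Section V tests the hypotheses on explicit instances, and Section VI concludes.

## II. RELATED WORK

The relevant regret analyses fall into two groups. The first uses upper confidence bounds. In [2], Auer *et al.* analyzed UCB1 by splitting each nonoptimal decision into three events. In [3], Gai and Krishnamachari extended the method to power allocation, and [1] adapted their approach. In [4], Chen *et al.* gave a cleaner analysis for general monotone, smooth rewards, which was refined in [5].

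The second group obtains bounded regret when observations are free, and it is the closest to our proof. In [6], Sarıtaç and Tekin assumed that every action reveals every arm with positive probability. In [7], Bura *et al.* treated a cache that sees every request, and in [8], Degenne *et al.* studied free side observations. We borrow from this group the principle that linearly growing sample sizes and a positive gap make mistakes rare.

These results do not apply as stated to the algorithm of [1], for three reasons.

- A feasible placement can leave an AP unobserved.
- An AP can supply many observations in a round, and their number depends on the decision.
- The index adds two values of the objective, whereas [4]–[6] evaluate the objective at inflated estimates.

Our contribution is the deterministic sampling bound in Proposition 2 and the resulting proof with the constants of [1]. The tail estimate is the classical combination of Hoeffding's lemma [9] and Ville's inequality [10], surveyed in [11].

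For known rates, the ratio $1/2$ for greedy maximization under a matroid constraint is due to Fisher *et al.* [12] and was applied to caching in [13]. Tight examples for the ordinary greedy algorithm are also known [14]. We adapt these arguments to the initialization used in [1]. The rounding method in the Appendix is that of Ageev and Sviridenko [15].

## III. SYSTEM MODEL

There are $u$ chunks, $v$ vehicles, and $w$ APs. Let $Q$ be the set of *requests*, that is, pairs $(i,j)$ such that vehicle $i$ wants chunk $j$. Let $s_{ik}\in\{0,1\}$ indicate that vehicle $i$ passes AP $k$. A decision is a binary matrix $X=(x_{kj})$, where $x_{kj}=1$ if AP $k$ stores chunk $j$. The feasible set $\mathcal F$ consists of the matrices with $b$ ones in each row, where $1\le b\le u$.

For $p\in[0,1]^w$, the aggregate success probability is

$$
g(X,p)=\sum_{(i,j)\in Q}\Big(1-\prod_{k=1}^w(1-s_{ik}x_{kj}p_k)\Big). \tag{1}
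$$

AP $k$ *serves* the request $(i,j)$ if $s_{ik}x_{kj}=1$. Its *load* $a_k(X)$ is the number of requests it serves, and it is *idle* if its load is zero. Let $\theta\in[0,1]^w$ be the vector of true success rates. We use the following assumptions from [1].

- Routes and requests are fixed.
- Each AP is passed by some vehicle with a request. The initialization of the learning algorithm requires this.
- Playing $X$ yields $a_k(X)$ observations at AP $k$. Each lies in $[0,1]$ and has conditional mean $\theta_k$ given the earlier observations at that AP, as in [1, eqs. (31)–(33)].

No independence between APs is needed.

Let $X^*$ maximize $g(\cdot,\theta)$ over $\mathcal F$; it need not be unique. Let $\delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $g(X^*,\theta)-g(X,\theta)$ on $\mathcal F$. If there are none, the regret is zero and there is nothing to prove. Let $\theta_{\min}\in(0,1]$ be any constant satisfying the aggregate gap condition [1, eq. (35)],

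$$
g(X,\theta_{\min}\mathbf 1)\le \delta_{\min}/2\qquad\text{for all }X\in\mathcal F. \tag{2}
$$

Every sufficiently small positive number qualifies. In [1], condition (2) is deduced from a per-request condition [1, eq. (34)]. That deduction is valid when $|Q|\le wb$ but not in general, and Section V shows that the regret bound is false under the per-request condition alone.

Finally, let $M=\max_{X\in\mathcal F}g(X,\mathbf 1)\ge1$ be the largest number of requests that one decision can serve. Each served request contributes at least $\theta_{\min}$ to the left side of (2), and $0\le g\le M$. Hence

$$
M\theta_{\min}\le\delta_{\min}/2\le M/2. \tag{3}
$$

## IV. ANALYSIS OF THE PREFETCHING SCHEMES

### A. Greedy Prefetching With Known Rates

Assume that $wb\ge3$. Algorithm 1 of [1] starts from the best feasible set of three AP–chunk pairs. It then repeatedly adds the pair with the largest gain among the APs that are not full.

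**Proposition 1:** This algorithm always attains at least half of the optimal value, and $1/2$ cannot be replaced by a larger constant. In particular, the ratio $1-1/e$ stated in [1] does not hold.

The Appendix proves this and shows how another algorithm attains $1-1/e$. The regret analysis uses neither fact.

### B. Online Prefetching With Unknown Rates

#### 1) Policy

Algorithm 2 of [1] operates as follows. In round $k=1,\dots,w$, it plays any feasible matrix under which AP $k$ is not idle. For $n>w$, let $m_k(n)\ge1$ be the number of observations at AP $k$ before round $n$, let $\bar\theta_k(n)$ be their average, and define the bonus

$$
c_k(n)=\min\Big\{1,\sqrt{(w+1)\ln n/m_k(n)}\Big\}>0 .
$$

In round $n$, the algorithm plays any $X(n)\in\mathcal F$ that maximizes the index

$$
I_n(X)=g(X,\bar\theta(n))+g(X,c(n)). \tag{4}
$$

This is [1, eq. (10)] in the notation of (1). The regret after $N$ rounds is

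$$
R(N)=\sum_{n=1}^N\big[g(X^*,\theta)-g(X(n),\theta)\big].
$$

#### 2) Regret Analysis

**Theorem 1:** Under the assumptions of Section III, for every $\theta_{\min}$ satisfying (2), every tie-breaking rule, and every $N\ge1$,

$$
\mathbb E[R(N)]\le\Delta_{\max}\left(\frac{w(w+1)\ln N}{\theta_{\min}^2}+3w\right). \tag{5}
$$

The bound [1, eq. (16)] is (5) with $3w$ replaced by the larger number $w+\pi^2w^3b/3$, so it follows at once.

The first step shows that an AP is rarely idle.

**Proposition 2:** On every sample path, for all $k$ and all $n>w$,

$$
m_k(n)\ge n-w-(w^2-1)\ln n .
$$

*Proof:* Suppose that AP $k$ is idle under $X=X(t)$, where $w<t<n$. Choose a request $(i,j)$ with $s_{ik}=1$. Then $x_{kj}=0$, and we may replace one of the chunks at AP $k$ by $j$. Since the AP was idle, no term of the index decreases. The $(i,j)$ term of $g(X,c(t))$ increases by

$$
c_k(t)\prod_{\ell\ne k}\big(1-s_{i\ell}x_{\ell j}c_\ell(t)\big).
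$$

This must be zero because $X$ maximizes the index. Thus some nonidle AP $\ell\ne k$ has $c_\ell(t)=1$, which gives $1\le m_\ell(t)\le(w+1)\ln n$.

The integer $m_\ell$ increases in each such round, so a given $\ell$ plays this role at most $(w+1)\ln n$ times. Therefore AP $k$ is idle in at most $(w-1)(w+1)\ln n$ of the $n-w-1$ rounds considered. It is observed in all the others, and at least once during initialization. ∎

The second step shows that small errors do not affect the decision.

**Proposition 3:** Let $n>w$. If $c_k(n)\le\theta_{\min}$ and $|\bar\theta_k(n)-\theta_k|<\theta_{\min}/w$ for all $k$, then $X(n)$ is optimal.

*Proof:* Let $X$ be nonoptimal. By (1), every partial derivative of $g$ with respect to $p$ lies in $[0,M]$. Those of $g(X^*,p)-g(X,p)$ therefore lie in $[-M,M]$. By (3) and then (2),

$$
g(X^*,\bar\theta(n))-g(X,\bar\theta(n))>\delta_{\min}-M\theta_{\min}\ge\delta_{\min}/2\ge g(X,c(n)).
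$$

Hence $I_n(X^*)>I_n(X)$. ∎

The third step is a standard tail estimate, which we derive from two classical facts. *Hoeffding's lemma* [9] states that a mean-zero variable $Y$ with values in an interval of length one satisfies $\mathbb E[e^{\lambda Y}]\le e^{\lambda^2/8}$ for all real $\lambda$. *Ville's inequality* [10] states that a nonnegative supermartingale starting at $1$ ever reaches a level $h>0$ with probability at most $1/h$.

**Proposition 4:** For every $k$ and all $\mu,\varepsilon>0$,

$$
\Pr\big\{\exists n>w:\ m_k(n)\ge\mu,\ |\bar\theta_k(n)-\theta_k|\ge\varepsilon\big\}\le2e^{-2\mu\varepsilon^2}.
$$

*Proof:* Let $S_m$ be the sum of the first $m$ observations at AP $k$, minus $m\theta_k$. By Hoeffding's lemma, both processes $\exp(\pm4\varepsilon S_m-2\varepsilon^2m)$ are supermartingales. If $|S_m|\ge\varepsilon m$ for some $m\ge\mu$, one of them reaches $e^{2\mu\varepsilon^2}$. Ville's inequality gives the claim. ∎

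*Proof of Theorem 1:* The case $N=1$ is trivial. For $N\ge2$, set

$$
n_0=w+\frac{w(w+1)\ln N}{\theta_{\min}^2},\qquad \mu=\frac{(w+1)^2\ln N}{2\theta_{\min}^2}.
$$

By (3), $\theta_{\min}^2\le1/2$. For $n_0<n\le N$, Proposition 2 therefore gives

$$
m_k(n)\ge\Big(w(w+1)-\frac{w^2-1}{2}\Big)\frac{\ln N}{\theta_{\min}^2}=\mu,
$$

and so $c_k(n)^2\le2\theta_{\min}^2/(w+1)\le\theta_{\min}^2$.

Apply Proposition 4 to each AP with $\varepsilon=\theta_{\min}/w$. Outside an event of probability at most $2we^{-2\mu\varepsilon^2}\le2w/N$, Proposition 3 shows that every round $n_0<n\le N$ is optimal. The expected number of nonoptimal rounds is thus at most $n_0+N\cdot 2w/N$, and each costs at most $\Delta_{\max}$. ∎

#### 3) Further Consequences

The same propositions show that the logarithmic growth in (5) does not actually occur.

**Corollary 1:** Under the assumptions of Theorem 1, choose an integer $n_1>w$ such that

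$$
n/2\ge\max\big\{w+(w^2-1)\ln n,\ (w+1)\theta_{\min}^{-2}\ln n\big\}\qquad\text{for all }n\ge n_1 .
$$

Then $\mathbb E[R(N)]\le\Delta_{\max}(n_1+2w^3/\theta_{\min}^2)$ for every $N$.

*Proof:* For $n\ge n_1$, Proposition 2 gives $m_k(n)\ge n/2$ and hence $c_k(n)\le\theta_{\min}$. By Propositions 3 and 4, round $n$ is nonoptimal with probability at most $2we^{-n\theta_{\min}^2/w^2}$. These bounds sum to at most $2w^3/\theta_{\min}^2$. ∎

The update rule [1, eq. (11)] can also be read as using *shared draws*. In this model, AP $k$ draws a single value $y_k(n)\in[0,1]$ in round $n$, with conditional mean $\theta_k$ given the past and $X(n)$, and records it $a_k(X(n))$ times. The concentration step in [1] does not cover this model, but our proof extends to it.

**Corollary 2:** With shared draws and the other assumptions unchanged, (5) holds with the constant $\theta_{\min}/\sqrt M$ in place of $\theta_{\min}$.

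*Proof:* In a round with load $a\le M$, the centered sum $S$ changes by $a(y_k(n)-\theta_k)$ and the count $m$ increases by $a$. Since $a^2/M^2\le a/M$, Hoeffding's lemma makes $\exp((\pm4\varepsilon S-2\varepsilon^2m)/M)$ supermartingales indexed by rounds. Proposition 4 therefore holds with the bound $2e^{-2\mu\varepsilon^2/M}$. Repeat the proof of Theorem 1 with both $n_0-w$ and $\mu$ multiplied by $M$. ∎

#### 4) Comparison With Other Analyses

The argument in [1] charges each mistake to a counter and splits it into three events. It then sums probabilities over all rounds and over $2w$ sample sizes.

The analyses in [4] and [5] still require valid confidence bounds in each round, a union bound over sample sizes, and a charging of mistakes to undersampled arms. Here a sample size in round $n$ can be as large as $M(n-1)$, so a direct union bound would introduce a factor $M$ that is absent from (5). The analysis in [6] avoids the charging, but it needs a probabilistic estimate of the sample sizes and a summation of error probabilities over rounds.

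The proof of Theorem 1 uses none of these steps. It has one exceptional event per AP for the whole horizon, and its only counting argument is the deterministic one in Proposition 2. The bonus is never used as a confidence radius. This is why the proof survives shared draws, for which the bonus need not be a valid radius.

## V. EVALUATION OF THE HYPOTHESES

We check that (2) cannot be replaced by the per-request condition, and that the constant must change for shared draws. Neither example is needed for Theorem 1.

Take $w=u=2$ and $b=1$. Let $\alpha$ vehicles pass both APs and request chunk 1. Let $\beta$ vehicles pass only AP 1 and $\gamma$ vehicles pass only AP 2, all requesting chunk 2. Write $X_{jj'}$ for the decision that stores $j$ at AP 1 and $j'$ at AP 2. Then

$$
\begin{aligned}
g(X_{11},p)&=\alpha(p_1+p_2-p_1p_2), & g(X_{12},p)&=\alpha p_1+\gamma p_2,\\
g(X_{21},p)&=\beta p_1+\alpha p_2, & g(X_{22},p)&=\beta p_1+\gamma p_2 .
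\end{aligned}
$$

### A. The Per-Request Condition

Condition [1, eq. (34)] asks only that each term of $g(X,\theta_{\min}\mathbf 1)$ be at most $\delta_{\min}/(2wb)$. Given $N$, set $H=37N$, $(\alpha,\beta,\gamma)=(2H,H,2H-3)$, and $\theta=(1/H,1)$. The unique optimum is $X_{21}$, with $\delta_{\min}=1$ and $\Delta_{\max}=3$. The value $\theta_{\min}=1/8$ meets the per-request condition.

For $3\le n\le N$, we have $m_1(n)\le2Hn$, so $c_1(n)\ge(Hn)^{-1/2}$. Whatever the observations are,

$$
I_n(X_{12})-I_n(X_{21})=H(\bar\theta_1+c_1)-3(\bar\theta_2+c_2)\ge\sqrt{H/n}-6>0 .
$$

Thus $R(N)\ge N-2$, whereas [1, eq. (16)] with this $\theta_{\min}$ would give $O(\ln N)$ with an absolute constant.

### B. Shared Draws

For large $N$, set $(\alpha,\beta,\gamma)=(4N^8,N^6,2N^8)$. AP 2 always draws $1$. AP 1 independently draws $1/4$ with probability $1/3$ and $1$ otherwise, so $\theta=(3/4,1)$. The unique optimum is $X_{12}$, with $\delta_{\min}\ge N^8/2$ and $\Delta_{\max}\le3N^8$. The value $\theta_{\min}=1/32$ satisfies (2).

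Initialize with $X_{11}$ twice. Through round $N$, every value $g(X,c(n))$ is then $O(N^4\sqrt{\ln N})$. With probability $1/9$, both initial draws at AP 1 equal $1/4$.

On this event, as long as only $X_{21}$ has been played since initialization, $1/4\le\bar\theta_1(n)\le1/4+1/(8N)$ for $n\le N$. The estimated value of $X_{21}$ then exceeds all others by at least $N^6/4$, so it is played again. Hence $\mathbb E[R(N)]\ge(N-2)\Delta_{\max}/54$, and the bound with the unmodified constant fails.

## VI. CONCLUSION

We proved the regret bound of [1] for fixed routes and requests, bounded and conditionally unbiased observations, and any constant satisfying the aggregate gap condition. A one-chunk exchange shows that the algorithm almost always observes every AP, and one tail estimate per AP finishes the argument. Under the same assumptions, the expected regret is bounded in time. For known rates, the greedy algorithm of [1] has worst-case ratio exactly $1/2$.

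## APPENDIX: APPROXIMATION RATIO FOR KNOWN RATES

*Proof of Proposition 1:* Identify a binary matrix with its set $P$ of AP–chunk pairs, and write $f(P)=g(P,\theta)$. By (1), $f(\emptyset)=0$, and the gain from adding a pair is nonnegative and does not increase as $P$ grows.

Let $Z$ be the initial triple, $G$ the output, and $O$ an optimum. Both $G$ and $O$ have $b$ pairs at each AP. We can therefore match $O\setminus G$ bijectively to $G\setminus O$ so that partners belong to the same AP.

Let $O_0$ consist of the elements whose partners lie in $Z$. It extends to a feasible triple inside $O$, so $f(O_0)\le f(Z)$. Every other element of $O\setminus G$ was available when its partner was chosen. Its gain over $G$ is thus at most the gain of that greedy step, and these steps gain at most $f(G)-f(Z)$ in total. Hence

$$
f(O)\le f(G\cup O)\le f(G)+f(O_0)+\big(f(G)-f(Z)\big)\le2f(G).
$$

For tightness, take $b=1$, $u=2$, $\theta=\mathbf 1$, an integer $z\ge1$, and three disjoint copies of the following system with two APs, $A$ and $B$.

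- There are $z$ vehicles that pass both APs and request chunk 1.
- There is one vehicle that passes only $A$ and requests chunk 1.
- There are $z$ vehicles that pass only $A$ and request chunk 2.

Each pair $(A,1)$ has value $z+1$, and every other pair has value at most $z$. The unique best triple therefore stores chunk 1 at the three copies of $A$, after which the copies of $B$ add nothing. The output has value $3(z+1)$.

Storing chunk 2 at each $A$ and chunk 1 at each $B$ gives $6z$. The ratio is thus at most $(z+1)/(2z)$. This equals $5/8<1-1/e$ at $z=4$ and tends to $1/2$. ∎

The method of [15] recovers the ratio $1-1/e$. Over real matrices $X\in[0,1]^{w\times u}$ with row sums $b$, maximize $\sum_{(i,j)\in Q}\min\{1,y_{ij}\}$, where $y_{ij}=\sum_k s_{ik}x_{kj}\theta_k$. This is a linear program. For each request,

$$
(1-e^{-1})\min\{1,y_{ij}\}\le1-e^{-y_{ij}}\le1-\prod_k(1-s_{ik}x_{kj}\theta_k)\le\min\{1,y_{ij}\}.
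$$

At an optimal solution of the program, expression (1) is therefore at least $(1-1/e)\,g(X^*,\theta)$. Since (1) is affine in each row, we can replace the rows, one at a time, by the indicator of their $b$ largest coefficients without decreasing it. The result lies in $\mathcal F$ and, for rational $\theta$, is found in polynomial time.
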